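\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\bT{\mathbb{T}}
\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}
\def\cM{\mathcal{M}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cE{\mathcal{E}}
\def\hI{\widehat{\mathcal{I}}}
\def\s{\sigma}
\def\O{\Omega}
\def\GD{\Gamma_{\rm D}}
\def\GN{\Gamma_{\rm N}}
\def\eps{\varepsilon}
\def\dx{\,{\rm d}x}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\err}{err}

\begin{document}

\title[Optimal refinement with primal-dual gap estimators]
{Optimal mesh refinement with primal-dual gap estimators for the
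nonlinear Laplace problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bartels and Milicevic showed that the gap between the energies of a
conforming $P1$ approximation and of a globally computed
Brezzi-Douglas-Marini approximation is a reliable error estimator for the
nonlinear Laplace problem. We prove that its local contributions,
supplemented by a data oscillation term, also lead to optimal bisection
meshes. The results hold for every exponent $1<\s<\infty$, every dimension
$d\ge2$, every right-hand side in $L^{\s'}$ and homogeneous mixed boundary
conditions. With a parameter-free marking rule the adaptive scheme is
instance optimal for the quasi-norm error plus oscillation. With D\"orfler
marking it converges for every bulk parameter, and for small bulk parameters
it is instance optimal up to a power of $\log\log N$ in the number $N$ of
elements. Mass lumping in the dual problem and sufficiently accurate
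iterative solutions are covered. The proofs use neither a contraction
property nor a local equivalence with a residual estimator.
\end{abstract}

\maketitle

\section{Introduction}

A convex minimization problem and its Fenchel dual enclose the optimal energy
from both sides. If $u$ minimizes $E$ and $D$ is the dual functional, then
\[
0\le E(v)-E(u)\le E(v)-D(q)
\]
for all feasible $v$ and $q$. The right-hand side is the
\emph{primal-dual gap}. For integral functionals it is the integral of a
nonnegative density, so that it provides both an error bound and refinement
indicators, cf.~\cite{Rep00}. An error bound alone, however, does not imply
that refining where the indicators are large produces good meshes.

We study this question for the nonlinear Laplace problem
\[
E(u)=\frac1\s\int_\O|\nabla u|^\s\dx-\int_\O fu\dx
\quad\longrightarrow\quad\text{Min.!}
\]
with $1<\s<\infty$. Bartels and Milicevic~\cite{BM} discretize it with
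continuous, piecewise affine functions, and they solve the dual problem
globally in the Brezzi-Douglas-Marini space. They prove that the resulting
gap bounds the quasi-norm error up to a data term
\cite[Prop.~3.1 and~4.6]{BM}. In their experiments D\"orfler marking with the
gap indicators yields the optimal convergence rate. To our knowledge no
convergence rate has been proved for this scheme.

For residual estimators, linear convergence and optimal rates for the
nonlinear Laplacian are due to Diening and Kreuzer~\cite{DK08} and, for small
bulk parameters, to Belenki, Diening and Kreuzer~\cite{BDK12}. Bartels and
Kaltenbach~\cite{BK23} proved that a gap estimator with a Raviart-Thomas flux
is globally equivalent to the residual estimator. A reliability estimate with
the oscillation measured in the quasi-norm is given in~\cite{Tra23}.
Gazca-Orozco~\cite{Gaz26} bounds the gap on an element by the sum of the
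primal and dual errors on that element. These results on gap estimators
concern a fixed mesh.

The optimality theory for non-residual estimators in \cite{KS11,BDF26}
requires a \emph{local} equivalence with the residual estimator. This holds
for fluxes that are equilibrated on patches. No such equivalence is available
for a global dual solution, because the gap on an element may be caused by
errors committed elsewhere. Refining this element need not reduce any energy.
The same difficulty occurs for the built-in estimator of least-squares
methods. There, linear convergence is obtained in \cite{CPB17,Dah26} for large
bulk parameters, whereas the optimality result of~\cite{FP20} needs small ones
and assumes linear convergence. For the Poisson problem with residual
estimators more is known, e.g., instance optimality of a modified maximum
strategy~\cite{DKS16} and optimal rates for every bulk parameter smaller than
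one~\cite{DS26}.

In this article we keep the discretization and the indicators of~\cite{BM}.
We only add a data oscillation term, which vanishes if $f$ is piecewise
constant on the initial mesh, and we assume homogeneous boundary conditions.
Let $N(\cT)$ be the number of bisections that produce a mesh $\cT$, and let
$\cE(\cT)$ be the smallest quasi-norm error plus oscillation that a $P1$
function on $\cT$ can achieve. Our main result, Theorem~\ref{thm:main},
complements the reliability of the estimator $\eta_\ell$ on the adaptive mesh
$\cT_\ell$ by the bound
\[
\eta_\ell\le C\,\cE(\cT')\quad\text{for every bisection mesh $\cT'$ with}\quad
C\,\Lambda(N(\cT'))\,N(\cT')\le N(\cT_\ell).
\]
The constant does not depend on $f$. With $\s'=\s/(\s-1)$ and
$\kappa=2\max\{2,\s'\}$, the factor $\Lambda$ is as follows.
\begin{itemize}
\item If the indicators are sorted, $\eta_{(1)}\ge\eta_{(2)}\ge\dots$, and the
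first $m$ elements are marked, where $m$ maximizes $m\,\eta_{(m)}^4$, then
$\Lambda=1$. This is instance optimality, and the rule has no parameter.
\item For D\"orfler marking with a sufficiently small bulk parameter,
$\Lambda(N)$ is of order $(\log\log N)^\kappa$.
\item For maximum marking with any parameter, $\Lambda(N)$ is of order
$(\log N)^\kappa$.
\end{itemize}

We do not show that an individual step reduces the error. Instead we count the
marked elements. A localized efficiency estimate, used as in Stevenson's
comparison argument~\cite{Ste07}, shows that marked elements have large
indicators. A maximal inequality shows that only few elements can ever have a
large indicator along a sequence of nested meshes. It is proved by the dyadic
decomposition of Rademacher and Menshov, which Li~\cite{Li26} has applied to
orthogonal Galerkin increments in an analysis of maximum marking. Here the
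increments are not orthogonal, and the feasible sets of the dual problems are
not nested. The maximal inequality loses a logarithm of the number of meshes,
and the first marking rule is designed to absorb this loss. That a sublinear
loss in the number of steps can be harmless was observed for
quasi-orthogonality by Feischl~\cite{Fei22}.

Section~\ref{sec:prelim} collects notation and auxiliary results.
Section~\ref{sec:abstract} derives optimality from three abstract properties
of an estimator. These are verified for the nonlinear Laplace problem in
Section~\ref{sec:laplace}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Function spaces and convex analysis}

Let $\O\subset\R^d$, $d\ge2$, be a bounded polyhedral Lipschitz domain with a
conforming triangulation $\cT_0$ into closed simplices. Let $\GD$ be a
nonempty union of boundary sides of $\cT_0$ and
$\GN=\partial\O\setminus\GD$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the
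$L^2$ pairing and norm on $\O$. The space $W^{1,\s}_{\rm D}(\O)$ consists of
the functions in $W^{1,\s}(\O)$ with zero trace on $\GD$. Unless stated
otherwise, the constants hidden in $\lesssim$ and $\approx$ depend only on
$\s$, $d$ and $\cT_0$.

For $a,b\in\R^d$ we set
\[
A(a)=|a|^{\s-2}a,\qquad V(a)=|a|^{\frac{\s-2}2}a,\qquad
V^*(b)=|b|^{\frac{\s'-2}2}b,
\]
so that $V^*(A(a))=V(a)$. The density of the gap is
\[
\Phi(a,b)=\frac1\s|a|^\s+\frac1{\s'}|b|^{\s'}-a\cdot b\ge0 .
\]
We also use the shifted functions
\[
\varphi_a(t)=(|a|+t)^{\s-2}t^2,\qquad
\psi_a(t)=(|a|^{\s-1}+t)^{\s'-2}t^2,\qquad t\ge0 .
\]
They are convex and strictly increasing and vanish at $t=0$. For
$\lambda\ge1$ and $\mu=\max\{2,\s'\}$ they satisfy
\[
\varphi_a(\lambda t)\le\lambda^{\max\{2,\s\}}\varphi_a(t),\qquad
\psi_a(\lambda t)\le\lambda^{\mu}\psi_a(t).
\]
In particular $\psi_a(s+t)\lesssim\psi_a(s)+\psi_a(t)$, and likewise for
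$\varphi_a$. They are equivalent, uniformly in $a$, to the shifted
$N$-functions of \cite{DE08,DK08} and their conjugates. We take the following
inequalities from these articles.

\begin{lemma}[Quasi-norm inequalities]
For $a,a'\in\R^d$, $s,t\ge0$ and $0<\eps\le1$ we have, with constants
depending only on $\s$ and, where indicated, on $\eps$,
\begin{gather}
\begin{split}
|V(a)-V(a')|^2&\approx(A(a)-A(a'))\cdot(a-a')\approx\Phi(a,A(a'))\\
&\approx\varphi_a(|a-a'|)\approx\psi_a(|A(a)-A(a')|),
\end{split}\label{eq:equiv}\\
st\lesssim\varphi_a(s)+\psi_a(t),\label{eq:young0}\\
\psi_{a'}(t)\le C_\eps\psi_a(t)+\eps|V(a)-V(a')|^2.\label{eq:shift}
\end{gather}
\end{lemma}

Applying \eqref{eq:young0} to $(s,t/\eps)$ and to $(s/\eps,t)$ gives Young's
inequality in the forms
\begin{equation}\label{eq:young}
st\lesssim\eps\varphi_a(s)+\eps^{1-\mu}\psi_a(t),\qquad
st\lesssim C_\eps\varphi_a(s)+\eps\psi_a(t).
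\end{equation}

\subsection{Finite element spaces}

We refine by newest vertex bisection and assume that $\cT_0$ satisfies the
matching condition of~\cite{Ste08}. Let $\bT$ be the uniformly shape regular
family of conforming refinements of $\cT_0$. We write $\cT\le\cT_*$ if
$\cT_*$ refines $\cT$. The elements of $\cT_0$ and all their descendants form
a binary forest $\cF$, in which the two children of a simplex have equal
volume. Let $\cB(\cT)\subset\cF$ be the set of simplices that are bisected in
passing from $\cT_0$ to $\cT$. Then
\[
N(\cT):=\#\cT-\#\cT_0=\#\cB(\cT),
\]
and $\cF\setminus\cB(\cT)$ consists of the elements of $\cT$ and their
descendants. If each $\cT_{j+1}$ is the coarsest conforming refinement of
$\cT_j$ in which the elements of $\cM_j\subset\cT_j$ are bisected, then the
closure estimate of \cite{BDD04,Ste08} states that
\begin{equation}\label{eq:closure}
N(\cT_\ell)\lesssim\sum_{j<\ell}\#\cM_j .
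\end{equation}

We set $h_T=|T|^{1/d}$. For $T\in\cT$ the set $\omega_T\subset\cT$ consists of
the elements that intersect $T$. Since $\O$ is a Lipschitz domain, the
elements around a node $z$ are connected through sides that contain $z$. The
hat function of $z$ is denoted by $\lambda_z$. We use the spaces
\[
\begin{split}
X(\cT)&=\{v\in W^{1,\s}_{\rm D}(\O):\ v|_T\text{ affine for all }T\in\cT\},\\
Y(\cT)&=\{q\in H(\diver;\O):\ q|_T\text{ affine for all }T\in\cT,\
q\cdot n=0\text{ on }\GN\}.
\end{split}
\]
The elementwise nodal interpolation operator is denoted by $\hI_\cT$.

Fix $f\in L^{\s'}(\O)$. Let $f_T$ be its mean over $T$ and let $f_\cT$ be the
function with $f_\cT|_T=f_T$ for $T\in\cT$. For $a\in\R^d$ and $T\in\cF$ with
children $T_1,T_2$ we define
\[
\osc(a,T)^2=\int_T\psi_a(h_T|f-f_T|)\dx,\qquad
\zeta_T=h_T|f_{T_1}-f_T|\,\chi_T,
\]
and we set $Z_\cT=\sum_{T\in\cF\setminus\cB(\cT)}\zeta_T$. The next lemma
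allows us to pass between the divergence constraints on different meshes.

\begin{lemma}[Lifting of the data]\label{lem:lift}
Let $a\in\R^d$ and $T\in\cT\in\bT$.

{\rm(i)} If $\cU\subset\cF$ consists of subsets of $T$ with disjoint
interiors, each at least $g\ge0$ generations below $T$, then
$\sum_{T'\in\cU}\osc(a,T')^2\lesssim2^{-g/d}\osc(a,T)^2$.

{\rm(ii)} We have $\int_T\psi_a(Z_\cT)\dx\lesssim\osc(a,T)^2$.

{\rm(iii)} For $\cT\le\cT_*$ the function $Z_\cT-Z_{\cT_*}$ is constant on the
elements of $\cT_*$, and there is $w\in Y(\cT_*)$ with
$-\diver w=f_{\cT_*}-f_\cT$ and $|w|\lesssim Z_\cT-Z_{\cT_*}$.

{\rm(iv)} There is $w_\cT\in L^{\s'}(\O;\R^d)$ with $|w_\cT|\lesssim Z_\cT$
and $(w_\cT,\nabla v)=(f-f_\cT,v)$ for all $v\in W^{1,\s}(\O)$.
\end{lemma}

\begin{proof}
(i) We have $|f-f_{T'}|\le|f-f_T|+|T'|^{-1}\int_{T'}|f-f_T|\dx$ and
$h_{T'}\le2^{-g/d}h_T$. The assertion follows from Jensen's inequality and
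from $\psi_a(\lambda t)\le\lambda\psi_a(t)$ for $\lambda\le1$.

(ii) Let $\Pi_g$ take means over the descendants of $T$ of generation $g$. If
$T'$ is one of them and $T_1',T_2'$ are its children, then
\[
|f_{T_1'}-f_{T'}|=\tfrac12|f_{T_1'}-f_{T_2'}|\le\Pi_g|f-f_T|
\quad\text{on }T'.
\]
Hence $Z_\cT\le\sum_{g\ge0}2^{-g/d}\,\Pi_g(h_T|f-f_T|)$ on $T$. We normalize
the weights $2^{-g/d}$ and apply Jensen's inequality to the sum and then to
each $\Pi_g$.

(iii) The function $Z_\cT-Z_{\cT_*}$ is the sum of $\zeta_K$ over
$K\in\cB(\cT_*)\setminus\cB(\cT)$, which gives the first claim. For $K\in\cF$
let $x_i$ be the vertex of the child $K_i$ opposite to the side
$K_1\cap K_2$. Set
\[
w_K(x)=-d^{-1}(f_{K_i}-f_K)(x-x_i)\quad\text{for }x\in K_i,\ i=1,2,
\]
and $w_K=0$ outside $K$. The normal component of $w_K$ vanishes on
$\partial K$. It is continuous across $K_1\cap K_2$ because $|K_1|=|K_2|$ and
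$f_{K_1}-f_K=-(f_{K_2}-f_K)$. Moreover, $-\diver w_K=f_{K_i}-f_K$ on $K_i$ and
$|w_K|\lesssim\zeta_K$. We take for $w$ the sum of $w_K$ over
$K\in\cB(\cT_*)\setminus\cB(\cT)$.

(iv) We sum $w_K$ over $\cF\setminus\cB(\cT)$, generation by generation. The
series converges in $L^{\s'}$ since $Z_\cT\in L^{\s'}(\O)$ by (ii) with $a=0$.
The identity follows because the piecewise means of $f$ converge to $f$ in
$L^{\s'}(\O)$.
\end{proof}

\section{Abstract optimality estimate}\label{sec:abstract}

Suppose that indicators $\eta(\cT,T)\ge0$ are given for all $T\in\cT\in\bT$.
We write $\eta(\cT,\cU)^2=\sum_{T\in\cU}\eta(\cT,T)^2$ and
$\eta(\cT)=\eta(\cT,\cT)$. For a function $\alpha:\cF\to[0,\infty)$ we write
$\alpha(\cU)^2=\sum_{T\in\cU}\alpha(T)^2$. In the application $\alpha(T)$ is a
best approximation error on $T$, which does not depend on the surrounding
mesh.

\begin{assumption}\label{ass}
There are $\alpha:\cF\to[0,\infty)$, $C_0\ge1$ and $\kappa>0$ such that the
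following holds with $L(n)=(1+\log n)^\kappa$.
\begin{itemize}
\item[(A1)] If $\cT\in\bT$ and the simplices in
$\cU\subset\cF\setminus\cB(\cT)$ have disjoint interiors, then
$\alpha(\cU)^2\le C_0\,\eta(\cT)^2$.
\item[(A2)] For all $\cU\subset\cT\in\bT$ there is $\cU^+\subset\cT$ with
$\#\cU^+\le C_0\#\cU$ and
\[
\eta(\cT)^2\le C_0\bigl(\eta(\cT,\cU^+)^2+\alpha(\cT\setminus\cU)^2\bigr).
\]
\item[(A3)] For all $\cT^1\le\dots\le\cT^n$ in $\bT$ and all $t>0$ we have
\[
\#\bigcup_{j=1}^n\{T\in\cT^j:\ \eta(\cT^j,T)^2\ge t\}
\le C_0\,L(n)\,\frac{\eta(\cT^1)^2}{t}.
\]
\end{itemize}
\end{assumption}

Combining (A2) for $\cU=\emptyset$ with (A1) gives
\begin{equation}\label{eq:mono}
\eta(\cT_*)\le C_0\,\eta(\cT)\qquad\text{for }\cT\le\cT_* .
\end{equation}

The algorithm works with approximations $x_\ell(T)$ of
$\eta(\cT_\ell,T)^2$. We write $x_\ell(\cU)=\sum_{T\in\cU}x_\ell(T)$.

\begin{algorithm}\label{alg}
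Fix one of the rules (B), (D), (M) below and, for the last two, a parameter
$\theta\in(0,1]$. For $\ell=0,1,\dots$ proceed as follows.

(1) Compute $x_\ell(T)\ge0$ for $T\in\cT_\ell$. Stop if all these numbers
vanish.

(2) Number the elements so that $x_\ell(T_1)\ge x_\ell(T_2)\ge\dots$, and let
$m_\ell$ be
\begin{itemize}
\item[(B)] a maximizer of $m\mapsto m\,x_\ell(T_m)^2$ (balanced marking),
\item[(D)] the smallest $m$ with
$\sum_{k\le m}x_\ell(T_k)\ge\theta\,x_\ell(\cT_\ell)$ (D\"orfler marking),
\item[(M)] the largest $m$ with $x_\ell(T_m)\ge\theta\,x_\ell(T_1)$ (maximum
marking).
\end{itemize}
Set $\cM_\ell=\{T_1,\dots,T_{m_\ell}\}$ and $t_\ell=x_\ell(T_{m_\ell})$.

(3) Let $\cT_{\ell+1}$ be the coarsest conforming refinement of $\cT_\ell$ in
which the elements of $\cM_\ell$ are bisected.
\end{algorithm}

Set $\theta_*=1/(8C_0^3)$ and $\delta_*=\theta_*/8$. We require that there are
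numbers $e_\ell(T)\ge0$ with
\begin{equation}\label{eq:acc}
\begin{gathered}
x_\ell(T)\le C_0\,\eta(\cT_\ell,T)^2+e_\ell(T),\qquad
\eta(\cT_\ell,T)^2\le C_0\,x_\ell(T)+e_\ell(T),\\
\sum_{T\in\cT_\ell}e_\ell(T)\le\delta_*\,m_\ell t_\ell ,
\end{gathered}
\end{equation}
where $m_\ell t_\ell=0$ if the algorithm stops. The exact indicators satisfy
this with $e_\ell=0$. Finally, we define
\begin{equation}\label{eq:Lambda}
\Lambda(N)=
\begin{cases}
1&\text{for (B)},\\
(\log\log(N+16))^\kappa&\text{for (D)},\\
(\log(N+3))^\kappa&\text{for (M)}.
\end{cases}
\end{equation}

\begin{theorem}[Abstract optimality]\label{thm:abstract}
Let Assumption~\ref{ass} and \eqref{eq:acc} hold.

{\rm(i)} If $\inf_{\cT\in\bT}\eta(\cT)=0$, then Algorithm~\ref{alg} either
stops with $\eta(\cT_\ell)=0$ or satisfies $\eta(\cT_\ell)\to0$.

{\rm(ii)} In case of rule {\rm(D)} assume $\theta<\theta_*$. There is
$C\ge1$, depending only on $C_0$, $\kappa$, $\cT_0$ and $\theta$, such that
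for all $\ell$ and all $\cT'\in\bT$,
\[
C\,\Lambda(N(\cT'))\,N(\cT')\le N(\cT_\ell)
\quad\Longrightarrow\quad
\eta(\cT_\ell)\le2C_0^2\,\eta(\cT').
\]
\end{theorem}

\begin{proof}
In this proof hidden constants depend on $C_0$, $\kappa$ and $\theta$. Write
$\eta_j=\eta(\cT_j)$ and $\Sigma_j=x_j(\cT_j)$. Fix $\cT'$ and $\ell$ with
\begin{equation}\label{eq:contra}
\eta_\ell>2C_0^2\,\eta(\cT'),
\end{equation}
and let $N=N(\cT')$. By \eqref{eq:mono} we have $N\ge1$. We will show that
\begin{equation}\label{eq:goal}
\sum_{j\le\ell}m_j\lesssim\Lambda(N)N
\end{equation}
under the hypothesis of (ii), and that $\ell\lesssim N^2$ for rule (D) with
$\theta\ge\theta_*$. Then (ii) follows from \eqref{eq:closure}. In all cases
\eqref{eq:contra} can hold only for finitely many $\ell$, which gives (i).

\emph{Step 1: Good elements.}
Since $m_jt_j\le x_j(\cM_j)\le\Sigma_j$, summing \eqref{eq:acc} yields
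\[
\Sigma_j\le2C_0\eta_j^2,\qquad\eta_j^2\le2C_0\Sigma_j .
\]
Call $T\in\cM_j$ \emph{good} if $e_j(T)\le x_j(T)/2$. A good element satisfies
$\eta(\cT_j,T)^2\ge x_j(T)/(2C_0)$. The sum of $x_j$ over the other marked
elements is at most $2\delta_*m_jt_j$. Hence at least half of the elements of
$\cM_j$ are good, and they carry at least half of $x_j(\cM_j)$.

\emph{Step 2: Blocks of steps.}
Let $\rho=1/(2C_0)$ and $\ell_0=0$. As long as it exists, let $\ell_{i+1}$ be
the smallest $j\in(\ell_i,\ell]$ with $\eta_j\le\rho\,\eta_{\ell_i}$. These
indices split $\{0,\dots,\ell\}$ into consecutive blocks $I_i$ that begin at
$\ell_i$. For $j\in I_i$ we have
$\rho\,\eta_{\ell_i}<\eta_j\le C_0\eta_{\ell_i}$, and therefore
\[
\Sigma_j\approx\eta_j^2\approx S_i:=\max_{k\in I_i}\Sigma_k .
\]
The sets $\cM_j$ are pairwise disjoint, since marked elements are bisected.
Applying (A3) to the meshes $\cT_j$, $j\in J$, we obtain for every nonempty
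$J\subset I_i$ and every $t>0$ that
\begin{equation}\label{eq:count}
\sum_{j\in J}\#\{T\in\cM_j:\ T\text{ good},\ x_j(T)\ge t\}
\lesssim L(\#J)\,\frac{S_i}{t}.
\end{equation}

\emph{Step 3: Comparison with $\cT'$.}
Define
\[
\cB_i=\bigl(\cB(\cT')\cap\cB(\cT_{\ell_{i+2}})\bigr)\setminus
\cB(\cT_{\ell_i}),\qquad N_i=\#\cB_i .
\]
If $\ell_{i+2}$ does not exist, we replace $\cB(\cT_{\ell_{i+2}})$ by $\cF$
and $\eta_{\ell_{i+2}}$ by zero. Every simplex belongs to at most two of the
sets $\cB_i$, so that
\begin{equation}\label{eq:sumN}
\sum_iN_i\le2N .
\end{equation}
Let $j\in I_i$ and $\cU=\cT_j\cap\cB_i$. Each element of $\cT_j\setminus\cU$
lies outside $\cB(\cT')$ or outside $\cB(\cT_{\ell_{i+2}})$. We have
$\eta(\cT')\le\rho\,\eta_j$ by \eqref{eq:contra} and \eqref{eq:mono}, and
$\eta_{\ell_{i+2}}\le\rho^2\eta_{\ell_i}\le\rho\,\eta_j$. Thus (A1) gives
\[
\alpha(\cT_j\setminus\cU)^2\le2C_0\rho^2\eta_j^2=\eta_j^2/(2C_0).
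\]
By (A2) there is $\cU_j^+\subset\cT_j$ with $\#\cU_j^+\le C_0N_i$ and
$\eta(\cT_j,\cU_j^+)^2\ge\eta_j^2/(2C_0)\ge\Sigma_j/(4C_0^2)$. With
\eqref{eq:acc} we arrive at
\begin{equation}\label{eq:conc}
\#\cU_j^+\le C_0N_i,\qquad x_j(\cU_j^+)\ge\theta_*\Sigma_j .
\end{equation}
In particular $N_i\ge1$. In view of \eqref{eq:sumN} it suffices to treat one
block at a time. We will repeatedly use that $L(n)\lesssim\sqrt n$.

\emph{Step 4: Rule {\rm(B)}.}
By the choice of $m_j$, the $k$-th largest value of $x_j$ is at most
$t_j(m_j/k)^{1/2}$. Hence \eqref{eq:conc} implies
$\theta_*\Sigma_j\le2t_j(m_jC_0N_i)^{1/2}$, that is,
\begin{equation}\label{eq:bal}
S_i^2\lesssim m_jt_j^2\,N_i .
\end{equation}
For integers $a,b\ge0$ let $J_{a,b}$ be the set of $j\in I_i$ with
\[
2^{-a-1}S_i<m_jt_j\le2^{-a}S_i,\qquad2^{-b-1}S_i<t_j\le2^{-b}S_i .
\]
These sets partition $I_i$. Suppose that $n=\#J_{a,b}\ge1$. Then
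$2^{a+b}\lesssim N_i$ by \eqref{eq:bal}. Moreover, $m_j\ge2^{b-a-1}$ for
$j\in J_{a,b}$, so that Step~1 and \eqref{eq:count} give
\[
n\,2^{b-a-1}\le\sum_{j\in J_{a,b}}m_j\lesssim L(n)\,2^b .
\]
It follows that $n\lesssim4^a$ and hence $L(n)\lesssim(1+a)^\kappa$. Summing
first over $b$ and then over $a$, we find
\[
\sum_{j\in I_i}m_j\lesssim\sum_{a\ge0}(1+a)^\kappa
\sum_{b:\,J_{a,b}\ne\emptyset}2^b
\lesssim\sum_{a\ge0}(1+a)^\kappa\,2^{-a}N_i\lesssim N_i .
\]

\emph{Step 5: Rule {\rm(D)} with $\theta<\theta_*$.}
From now on let $n=\#I_i$. The elements with $x_j(T)>t_j$ carry less than
$\theta\Sigma_j$. Therefore \eqref{eq:conc} yields
$C_0N_i\,t_j\ge(\theta_*-\theta)\Sigma_j$, so that $t_j\gtrsim S_i/N_i$. By
Step~1 and \eqref{eq:count},
\begin{equation}\label{eq:LN}
\sum_{j\in I_i}m_j\lesssim L(n)\,N_i .
\end{equation}
To bound $n$, note that the values $x_j(T)$ of the marked elements lie in an
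interval $[cS_i/N_i,S_i]$. It is covered by $O(1+\log N_i)$ intervals of the
form $[t,2t]$. By \eqref{eq:count}, the values of the good elements in one
such interval sum to $O(L(n)S_i)$. In each step the good elements carry at
least $\theta\Sigma_j/2$. Hence $n\lesssim L(n)(1+\log N_i)$, which gives
$n\lesssim(1+\log N)^2$ and $L(n)\lesssim\Lambda(N)$.

\emph{Step 6: Rule {\rm(M)}.}
By \eqref{eq:conc} we have $t_j\ge\theta\theta_*\Sigma_j/(C_0N_i)$, so that
\eqref{eq:LN} holds again. Since $m_j\ge1$, it implies $n\lesssim N_i^2$ and
$L(n)\lesssim\Lambda(N)$. This completes the proof of \eqref{eq:goal}.

\emph{Step 7: Rule {\rm(D)} with $\theta\ge\theta_*$.}
Let $\tau_j=\theta_*\Sigma_j/(2C_0N_i)$. By \eqref{eq:conc} the set
$\{T:x_j(T)\ge\tau_j\}$ carries at least $\theta_*\Sigma_j/2$. It contains
$\cM_j$ or is contained in it. In both cases the intersection of the two sets
carries at least $\theta_*\Sigma_j/2>2\delta_*\Sigma_j$, and thus contains a
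good element. Now \eqref{eq:count} gives $n\lesssim L(n)N_i$, hence
$n\lesssim N_i^2$, and \eqref{eq:sumN} yields $\ell\lesssim N^2$.
\end{proof}

\begin{remarks}
1. Rule (B) cuts the sorted sequence where its weak $\ell^2$ quasi-norm is
attained. Choosing the number of marked elements by optimizing a function of
the sorted indicators is a known practical device, cf.~\cite{DMM08}.

2. The loss for rule (D) is the factor $L(n)$ in \eqref{eq:LN}. It disappears
whenever the lengths of the blocks are bounded, that is, whenever the
estimator converges linearly.
\end{remarks}

\section{Nonlinear Laplace equation}\label{sec:laplace}

\subsection{Primal and dual formulation}

Let $u$ be the unique minimizer of $E$ in $W^{1,\s}_{\rm D}(\O)$ and let
$p=A(\nabla u)$. Then $V^*(p)=V(\nabla u)$ and
\begin{equation}\label{eq:EL}
(p,\nabla v)=(f,v)\qquad\text{for all }v\in W^{1,\s}_{\rm D}(\O).
\end{equation}
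Among all fields in $L^{\s'}(\O;\R^d)$ with this property, $p$ maximizes the
dual energy $D(q)=-\frac1{\s'}\int_\O|q|^{\s'}\dx$, and $E(u)=D(p)$,
cf.~\cite[Thm.~4.2]{BM}.

\subsection{Finite element spaces and a priori estimates}

We treat both discrete dual functionals of~\cite{BM} at once. Throughout,
$Q_\cT$ is either the identity for all $\cT$ (exact integration) or the
operator $\hI_\cT$ for all $\cT$ (mass lumping). We set
\[
E_\cT(v)=\frac1\s\int_\O|\nabla v|^\s\dx-(f_\cT,v),\qquad
D_\cT(q)=-\frac1{\s'}\int_\O Q_\cT|q|^{\s'}\dx .
\]
A pair $(v,q)\in X(\cT)\times Y(\cT)$ is \emph{feasible} on $\cT$ if
$-\diver q=f_\cT$. For such a pair, integration by parts shows that
\[
\gap(v,q):=E_\cT(v)-D_\cT(q)=\sum_{T\in\cT}\gap(v,q;T),
\]
where $\gap(v,q;T)=\int_TQ_\cT\Phi(\nabla v,q)\dx$. Feasible pairs exist, for
instance by Proposition~\ref{prop:apriori} below. By coercivity and strict
convexity the gap has a unique feasible minimizer $(u_\cT,p_\cT)$, which
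consists of the discrete primal and dual solutions. It satisfies
\begin{equation}\label{eq:ELh}
(A(\nabla u_\cT),\nabla v)=(f_\cT,v),\qquad
\int_\O Q_\cT\bigl[A^{-1}(p_\cT)\cdot y\bigr]\dx=0
\end{equation}
for all $v\in X(\cT)$ and all $y\in Y(\cT)$ with $\diver y=0$.

Let $T'$ be an element $T\in\cT$ or one of its children. By equivalence of
norms, every affine vector field $y$ on $T$ satisfies
\begin{equation}\label{eq:affine}
|y|\gtrsim\max_T|y|\quad\text{on a subset of $T'$ of measure }\gtrsim|T|,
\end{equation}
and the maximum is attained at a vertex. We apply this to $q-A(\nabla v)$ and
to $V(\nabla v)-\hI_\cT V^*(q)$. By \eqref{eq:equiv}, each of the following
three quantities is then equivalent to $|T|$ times the largest value of
$\Phi(\nabla v,q)$ at a vertex of $T$. Hence, for both choices of $Q_\cT$,
\begin{equation}\label{eq:gapV}
\begin{split}
\gap(v,q;T)&\approx\int_{T'}|V(\nabla v)-V^*(q)|^2\dx\\
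&\approx\int_{T'}|V(\nabla v)-Q_\cT V^*(q)|^2\dx .
\end{split}
\end{equation}

\begin{lemma}[Energy identity]\label{lem:energy}
Let $(v,q)$ be feasible on $\cT$, let $\cT\le\cT_*$, and let $w$ be the field
of Lemma~\ref{lem:lift}\,{\rm(iii)}. Write $u_*,p_*,Q_*$ for
$u_{\cT_*},p_{\cT_*},Q_{\cT_*}$ and set $\xi_*=A^{-1}(p_*)$. Then
\begin{multline*}
\int_\O Q_*\Phi(\nabla v,q)\dx-\gap(u_*,p_*)\\
=\int_\O Q_*\bigl[\Phi(\nabla v,A(\nabla u_*))+\Phi(\xi_*,q)
+w\cdot(\nabla v-\xi_*)\bigr]\dx .
\end{multline*}
\end{lemma}

\begin{proof}
Since $\Phi(\nabla u_*,A(\nabla u_*))=\Phi(\xi_*,p_*)=0$, we have pointwise
\begin{multline*}
\Phi(\nabla v,q)-\Phi(\nabla u_*,p_*)
=\Phi(\nabla v,A(\nabla u_*))+\Phi(\xi_*,q)+\xi_*\cdot(q-p_*)\\
+A(\nabla u_*)\cdot\nabla(v-u_*)-\nabla v\cdot q+\nabla u_*\cdot p_* .
\end{multline*}
We apply $Q_*$ and integrate. The field $q+w-p_*\in Y(\cT_*)$ is divergence
free. By \eqref{eq:ELh} we may therefore replace $\xi_*\cdot(q-p_*)$ by
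$-\xi_*\cdot w$. The last three terms are elementwise affine, and their
integral equals
\[
(f_{\cT_*},v-u_*)-(f_\cT,v)+(f_{\cT_*},u_*)=(f_{\cT_*}-f_\cT,v)=(w,\nabla v).
\]
As $w\cdot\nabla v$ is elementwise affine too, the identity follows.
\end{proof}

For $T\in\cF$ we define the local best approximation error by
\[
\alpha(T)^2=\min_{a\in\R^d}\Bigl(\int_T|V(\nabla u)-V(a)|^2\dx
+\osc(a,T)^2\Bigr),
\]
and we fix a minimizer $a_T$. The next result shows that these errors control
both the primal and the dual approximation. For Hilbert space norms, estimates
of this type are proved in \cite{Vee16,EGSV}. We use bubble functions as
in~\cite{DK08} and the equilibration of~\cite{BS08}, the latter only as a tool
in the proof.

\begin{proposition}[A priori estimate]\label{prop:apriori}
For every $\cT\in\bT$ there is a feasible pair $(v,q)$ such that for all
$T\in\cT$,
\[
\int_T|V(\nabla u)-V(\nabla v)|^2\dx+\gap(v,q;T)\lesssim\alpha(\omega_T)^2 .
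\]
\end{proposition}

\begin{proof}
\emph{Step 1: Element terms.}
Let $b$ be the piecewise constant field with values $b_T=A(a_T)$, and set
\[
r_T=\frac1{|T|}\int_T|\nabla u-a_T|\dx,\qquad
s_T=\frac1{|T|}\int_T|p-b_T|+h_T|f|\dx .
\]
Testing \eqref{eq:EL} with the bubble function of $T$ gives
\[
h_T|f_T|\lesssim\frac1{|T|}\int_T|p-b_T|+h_T|f-f_T|\dx .
\]
With Jensen's inequality and \eqref{eq:equiv} we deduce
\begin{equation}\label{eq:rs}
|T|\bigl(\varphi_{a_T}(r_T)+\psi_{a_T}(s_T)\bigr)\lesssim\alpha(T)^2 .
\end{equation}

\emph{Step 2: Jumps.}
Let $S=T\cap T'$ be an inner side with unit normal $n$ pointing out of $T$ and
with side bubble function $\beta$. By \eqref{eq:EL},
\[
(b_T-b_{T'})\cdot n\int_S\beta\,{\rm d}s=(b-p,\nabla\beta)+(f,\beta).
\]
For a unit vector $\tau\perp n$ the field
$y=(\partial_n\beta)\tau-(\partial_\tau\beta)n$ satisfies $(\nabla u,y)=0$, so
that
\[
(a_T-a_{T'})\cdot\tau\int_S\beta\,{\rm d}s
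=\int_T(a_T-\nabla u)\cdot y\dx+\int_{T'}(a_{T'}-\nabla u)\cdot y\dx .
\]
Consequently,
\begin{equation}\label{eq:jumps}
|(b_T-b_{T'})\cdot n|\lesssim s_T+s_{T'},\qquad
|(a_T-a_{T'})\cdot\tau|\lesssim r_T+r_{T'} .
\end{equation}
In the same way $|b_T\cdot n|\lesssim s_T$ on a Neumann side of $T$. Splitting
$(b_T-b_{T'})\cdot(a_T-a_{T'})$ into normal and tangential parts, we get
\[
|V(a_T)-V(a_{T'})|^2\lesssim(s_T+s_{T'})|a_T-a_{T'}|
+(r_T+r_{T'})|b_T-b_{T'}| .
\]
We apply \eqref{eq:young} with shift $a_T$ to the terms containing $s_T,r_T$
and with shift $a_{T'}$ to the others. By \eqref{eq:equiv} the terms with the
factor $\eps$ can be absorbed, and \eqref{eq:rs} yields
$|T|\,|V(a_T)-V(a_{T'})|^2\lesssim\alpha(T)^2+\alpha(T')^2$. Passing through
the sides of a nodal patch and using \eqref{eq:shift}, we conclude that
\begin{equation}\label{eq:patch}
|T|\bigl(|V(a_T)-V(a_{T'})|^2+\psi_{a_T}(s_{T'})\bigr)
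\lesssim\alpha(\omega_T)^2\qquad\text{for all }T'\in\omega_T .
\end{equation}

\emph{Step 3: The primal function.}
Let $v\in X(\cT)$ be the Scott-Zhang interpolant of $u$, cf.~\cite{SZ90}. This
operator preserves zero traces on $\GD$, reproduces affine functions and is
locally stable in the $W^{1,1}$ seminorm. Thus
\[
\bigl|\nabla v|_T-a_T\bigr|\lesssim\frac1{|T|}\sum_{T'\in\omega_T}
\int_{T'}|\nabla u-a_T|\dx .
\]
Jensen's inequality for $\varphi_{a_T}$, \eqref{eq:equiv} and
\eqref{eq:patch} give
\begin{equation}\label{eq:vbound}
\int_T|V(\nabla v)-V(a_T)|^2\dx\lesssim\sum_{T'\in\omega_T}
\int_{T'}|V(\nabla u)-V(a_T)|^2\dx\lesssim\alpha(\omega_T)^2 .
\end{equation}

\emph{Step 4: The dual field.}
For a piecewise smooth field $y$ let $[y]_S$ be the sum of its outer normal
components on the one or two elements adjacent to a side $S$. For every node
$z$ we construct a field $y_z$ that vanishes outside the patch of $z$ and is a
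lowest order Raviart-Thomas field on each element of the patch. We require
that its normal components vanish on sides that do not contain $z$, and that
\[
[y_z]_S=-\frac1d[b]_S,\qquad
\int_T\diver y_z\dx=\int_T(p-b)\cdot\nabla\lambda_z-f\lambda_z\dx
\]
for all sides $S\ni z$ with $S\not\subset\GD$ and all elements $T\ni z$.

The unknowns are the fluxes through the sides of each element. We first assign
each prescribed jump to one adjacent element. We then move the defects in the
divergence conditions along a spanning tree of the patch to its root, which
does not change the jumps. If $z\in\GD$, we choose a root that has a Dirichlet
side containing $z$, and the remaining defect leaves through this side. If
$z\notin\GD$, no defect remains, because \eqref{eq:EL} with $v=\lambda_z$
gives
\[
(p-b,\nabla\lambda_z)-(f,\lambda_z)=-(b,\nabla\lambda_z)
=-\frac1d\sum_{S\ni z}|S|\,[b]_S .
\]
By Step~2 all data, and hence all fluxes, are bounded by a multiple of
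$\sum_{T'\ni z}h_{T'}^{d-1}s_{T'}$. Thus $|y_z|\lesssim\sum_{T'\ni z}s_{T'}$.

Let $q=b+\sum_zy_z$. Every side has $d$ vertices and $\sum_z\lambda_z=1$.
Therefore $q\in Y(\cT)$ and $-\diver q=f_\cT$. By \eqref{eq:equiv} and
\eqref{eq:patch},
\[
\int_T|V^*(q)-V(a_T)|^2\dx\approx\int_T\psi_{a_T}(|q-b_T|)\dx
\lesssim\alpha(\omega_T)^2 .
\]
The assertion follows from this bound, \eqref{eq:vbound}, \eqref{eq:gapV} and
the triangle inequality.
\end{proof}

\subsection{A posteriori estimates and error estimator}

For a feasible pair on $\cT$ we define the indicators and the estimator by
\[
\eta(v,q;T)^2=\gap(v,q;T)+\osc(\nabla v|_T,T)^2,\qquad
\eta(v,q)^2=\sum_{T\in\cT}\eta(v,q;T)^2 .
\]
With $\osc(v,\cT)^2=\sum_{T\in\cT}\osc(\nabla v|_T,T)^2$, the total error and
the best approximation error are
\[
\begin{split}
\err(v,q)^2&=\|V(\nabla u)-V(\nabla v)\|^2+\|V^*(p)-V^*(q)\|^2
+\osc(v,\cT)^2,\\
\cE(\cT)^2&=\inf_{v\in X(\cT)}\bigl(\|V(\nabla u)-V(\nabla v)\|^2
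+\osc(v,\cT)^2\bigr).
\end{split}
\]
Note that $\cE$ involves only the primal approximation, as in the optimality
theory for residual estimators~\cite{BDK12}. We will verify
Assumption~\ref{ass} for $\eta(\cT,T)=\eta(u_\cT,p_\cT;T)$. The first estimate
is essentially known, cf.~\cite{BK23,Tra23}. We include its short proof since
the identity in it is needed again.

\begin{proposition}[A posteriori estimate]\label{prop:rel}
Every feasible pair satisfies $\err(v,q)\approx\eta(v,q)$.
\end{proposition}

\begin{proof}
By \eqref{eq:equiv}, \eqref{eq:EL} and Lemma~\ref{lem:lift}\,(iv),
\begin{equation}\label{eq:errid}
\begin{split}
\|V(\nabla u)-V(\nabla v)\|^2&\approx(p-A(\nabla v),\nabla(u-v))\\
&=(q-A(\nabla v),\nabla(u-v))+(w_\cT,\nabla(u-v)).
\end{split}
\end{equation}
Young's inequality with shift $\nabla v$, Lemma~\ref{lem:lift}\,(ii) and
\eqref{eq:gapV} show that $\|V(\nabla u)-V(\nabla v)\|\lesssim\eta(v,q)$. The
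remaining bounds follow from \eqref{eq:gapV}, $V^*(p)=V(\nabla u)$ and the
triangle inequality.
\end{proof}

Since $(u_\cT,p_\cT)$ minimizes the gap, Proposition~\ref{prop:apriori} gives
$\gap(u_\cT,p_\cT)\lesssim\alpha(\cT)^2$. The following refinement of this
bound says that if the best approximation error is concentrated on a set of
elements, then a fixed portion of the estimator is located next to that set.

\begin{proposition}[Localized efficiency]\label{prop:loc}
For $\cU\subset\cT\in\bT$ and $\cU^+=\bigcup_{T\in\cU}\omega_T$ we have
\[
\eta(\cT)^2\lesssim\eta(\cT,\cU^+)^2+\alpha(\cT\setminus\cU)^2 .
\]
In particular, $\eta(\cT)\approx\alpha(\cT)\approx\cE(\cT)$.
\end{proposition}

\begin{proof}
Denote the right-hand side by $\varrho^2$. Abbreviate $\eta=\eta(\cT)$,
$e=\|V(\nabla u)-V(\nabla u_\cT)\|$ and $o=\osc(u_\cT,\cT)$. By the
definitions and Proposition~\ref{prop:rel},
\begin{equation}\label{eq:chain}
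\alpha(\cT)^2\le\cE(\cT)^2\le e^2+o^2\le\err(u_\cT,p_\cT)^2\lesssim\eta^2 .
\end{equation}
Together with $\gap(u_\cT,p_\cT)\lesssim\alpha(\cT)^2$ this also shows
$\eta^2\lesssim e^2+o^2$. It thus suffices to prove that
$e^2+o^2\lesssim C_\eps\varrho^2+\eps\eta^2$ for all $0<\eps\le1$.

On $\cU$ the oscillation is part of $\varrho^2$. On the other elements we
change the shift from $\nabla u_\cT$ to $a_T$. By \eqref{eq:shift} and
\eqref{eq:chain},
\[
o^2\le C_\eps\varrho^2
+\eps\sum_{T\in\cT}\int_T|V(\nabla u_\cT)-V(a_T)|^2\dx
\lesssim C_\eps\varrho^2+\eps\eta^2 .
\]

Let $r=p_\cT-A(\nabla u_\cT)$ and let $v$ be the function of
Proposition~\ref{prop:apriori}. By \eqref{eq:ELh} and the feasibility of
$p_\cT$ we have $(r,\nabla(v-u_\cT))=0$. We insert this into \eqref{eq:errid}
for the pair $(u_\cT,p_\cT)$ and estimate the term with $w_\cT$ as before. This
gives
\[
e^2\lesssim o^2+\int_\O|r|\,|\nabla(u-v)|\dx .
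\]
On the elements of $\cU^+$ we use \eqref{eq:young} with shift $\nabla u_\cT$
and find
\begin{multline*}
|r|\,|\nabla(u-v)|\lesssim C_\eps|V(\nabla u_\cT)-V^*(p_\cT)|^2\\
+\eps\bigl(|V(\nabla u_\cT)-V(\nabla u)|^2
+|V(\nabla u_\cT)-V(\nabla v)|^2\bigr).
\end{multline*}
On the other elements we use the shift $\nabla u$ and find
\begin{multline*}
|r|\,|\nabla(u-v)|\lesssim C_\eps|V(\nabla u)-V(\nabla v)|^2\\
+\eps\bigl(|V^*(p)-V^*(p_\cT)|^2+|V(\nabla u)-V(\nabla u_\cT)|^2\bigr).
\end{multline*}
By Proposition~\ref{prop:apriori} and \eqref{eq:chain}, the terms with the
factor $\eps$ contribute at most a multiple of $\eps\eta^2$. The terms with
the factor $C_\eps$ contribute at most a multiple of $C_\eps\varrho^2$. On
$\cU^+$ this follows from \eqref{eq:gapV}. For $T\notin\cU^+$ it follows from
Proposition~\ref{prop:apriori}, because then $\omega_T\subset\cT\setminus\cU$.

The last assertion follows from the case $\cU=\emptyset$ and
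\eqref{eq:chain}.
\end{proof}

We turn to (A3). Fix meshes $\cT^0\le\dots\le\cT^n$ in $\bT$ and write
$u_j,p_j,Q_j,Z_j$ for the objects associated with $\cT^j$. With
$V_0=V(\nabla u_0)$ we define
\[
W_j=\bigl(V(\nabla u_j)-V_0,\ Q_jV^*(p_j)-V_0\bigr),\qquad
H=\max_{0\le j\le n}|W_j|^2,
\]
where the maximum is taken pointwise.

\begin{proposition}[Maximal inequality]\label{prop:max}
With $\mu=\max\{2,\s'\}$ we have
\[
\int_\O H\dx\lesssim\bigl(1+\log(n+1)\bigr)^{2\mu}\,\eta(\cT^0)^2 .
\]
\end{proposition}

\begin{proof}
Let $G_j=\gap(u_j,p_j)$ and $\xi_j=A^{-1}(p_j)$. Define $R\ge0$ pointwise by
$\varphi_{\nabla u_0}(R)=H$.

\emph{Step 1: One increment.}
We claim that there are constants $c,C>0$ with
\begin{equation}\label{eq:incr}
c\,\|W_i-W_k\|^2\le G_i-G_k+C\int_\O(Z_i-Z_k)R\dx\qquad\text{for }i\le k .
\end{equation}
Write $\Phi_i=\Phi(\nabla u_i,p_i)$. We first show that
\begin{equation}\label{eq:quad}
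|Q_iV^*(p_i)-V^*(p_i)|^2\lesssim Q_i\Phi_i-\Phi_i .
\end{equation}
For exact integration both sides vanish. For mass lumping, let
$x\in T\in\cT^i$ and let $z$ run through the vertices of $T$. Since $p_i$ is
affine on $T$,
\[
\begin{split}
(Q_i\Phi_i-\Phi_i)(x)&=\sum_z\lambda_z(x)\,\Phi(\xi_i(x),p_i(z))\\
&\gtrsim\sum_z\lambda_z(x)\,|V^*(p_i(z))-V^*(p_i(x))|^2,
\end{split}
\]
and \eqref{eq:quad} follows from Jensen's inequality.

We have $Q_kQ_i=Q_i$ and $|Q_kg|^2\le Q_k|g|^2$. Hence \eqref{eq:quad},
\eqref{eq:equiv} and Lemma~\ref{lem:energy} imply
\[
\begin{split}
c\,\|W_i-W_k\|^2&\le\int_\O Q_k\bigl[Q_i\Phi_i-\Phi_i
+\Phi(\nabla u_i,A(\nabla u_k))+\Phi(\xi_k,p_i)\bigr]\dx\\
&=G_i-G_k-\int_\O Q_k\bigl[w\cdot(\nabla u_i-\xi_k)\bigr]\dx .
\end{split}
\]
Here $|w|\lesssim Z_i-Z_k$, and this bound is constant on every $T\in\cT^k$.
To obtain \eqref{eq:incr} it remains to check that
\begin{equation}\label{eq:R}
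\int_TQ_k|\nabla u_i-\xi_k|\dx\lesssim\int_TR\dx\qquad\text{for }T\in\cT^k .
\end{equation}
By \eqref{eq:equiv} we have
$\varphi_{\nabla u_0}(|\nabla u_i-\nabla u_0|)\lesssim H$, and therefore
$|\nabla u_i-\nabla u_0|\lesssim R$ by convexity. For exact integration the
same argument gives $|\xi_k-\nabla u_0|\lesssim R$. For mass lumping we apply
\eqref{eq:affine} to $Q_kV^*(p_k)-V_0$, whose value at a vertex $z$ of $T$ is
$V(\xi_k(z))-V_0$. It shows that $\max_z|\xi_k(z)-\nabla u_0|\lesssim R$ on a
subset of $T$ of measure $\gtrsim|T|$. In both cases \eqref{eq:R} follows.

\emph{Step 2: Sums of increments.}
Let $0=j_0<j_1<\dots<j_s\le n$. The right-hand sides of \eqref{eq:incr}
telescope. With \eqref{eq:young} and Lemma~\ref{lem:lift}\,(ii) we obtain for
all $0<\eps\le1$ that
\begin{equation}\label{eq:tele}
\begin{split}
\sum_{\nu=1}^s\|W_{j_\nu}-W_{j_{\nu-1}}\|^2&\lesssim G_0+\int_\O Z_0R\dx\\
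&\lesssim\eps\int_\O H\dx+\eps^{1-\mu}\eta(\cT^0)^2 .
\end{split}
\end{equation}

\emph{Step 3: Dyadic decomposition.}
Repeating the last mesh if necessary, we may assume that $n=2^J$. Every
interval $(0,j]$ with $j\le n$ is a disjoint union of dyadic intervals, with
at most one of each length. The Cauchy-Schwarz inequality gives, pointwise,
\[
\max_j|W_j-W_0|^2\le(J+1)\sum_{l=0}^J\sum_{\nu=1}^{2^{J-l}}
|W_{\nu2^l}-W_{(\nu-1)2^l}|^2 .
\]
We integrate and apply \eqref{eq:tele} for each $l$. Since
$\|W_0\|^2\lesssim G_0$ by \eqref{eq:gapV}, we get
\[
\int_\O H\dx\lesssim(J+1)^2\Bigl(\eps\int_\O H\dx
+\eps^{1-\mu}\eta(\cT^0)^2\Bigr).
\]
The function $H$ is bounded. Choosing $\eps$ as a small multiple of
$(J+1)^{-2}$, we may therefore absorb the first term, and the assertion
follows.
\end{proof}

\begin{proposition}[Number of large indicators]\label{prop:count}
For every $t>0$,
\[
\#\bigcup_{j=0}^n\{T\in\cT^j:\ \eta(\cT^j,T)^2\ge t\}
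\lesssim\bigl(1+\log(n+1)\bigr)^{2\mu}\,\frac{\eta(\cT^0)^2}t .
\]
\end{proposition}

\begin{proof}
Let $T\in\cT^j$ and let $T'$ be either child of $T$. By \eqref{eq:gapV} we
have $\gap(u_j,p_j;T)\lesssim\int_{T'}H\dx$. The gradients of $u_j$ and $u_0$
are constant on $T$. Changing the shift in the oscillation by \eqref{eq:shift}
thus gives
\[
\eta(\cT^j,T)^2\lesssim\osc(\nabla u_0|_T,T)^2+\int_{T'}H\dx .
\]
Hence there is $c>0$ such that every simplex $T$ to be counted satisfies
$\osc(\nabla u_0|_T,T)^2\ge ct$, or else $\int_{T'}H\dx\ge ct$ for \emph{both}
children $T'$.

Summing Lemma~\ref{lem:lift}\,(i) over the generations yields
\[
\sum_{T\in\cF\setminus\cB(\cT^0)}\osc(\nabla u_0|_T,T)^2
\lesssim\osc(u_0,\cT^0)^2\le\eta(\cT^0)^2 .
\]
This bounds the number of simplices of the first kind.

Let $\mathcal K$ be the set of those of the second kind and
$m=\#\mathcal K$. Its members have $2m$ children. To each child that contains
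a member of $\mathcal K$ we assign a maximal such member. This map is
injective. Indeed, two distinct children with the same image are nested, and
the parent of the smaller one would contradict maximality for the larger one.
Thus at least $m$ children contain no member of $\mathcal K$. None of these
contains another one, since it would then contain its parent. They therefore
have disjoint interiors, and $m\,ct\le\int_\O H\dx$.
Proposition~\ref{prop:max} completes the proof.
\end{proof}

\subsection{Iterative solution and optimality}

We run Algorithm~\ref{alg} with $x_\ell(T)=\eta(v_\ell,q_\ell;T)^2$, where
$(v_\ell,q_\ell)$ is a feasible pair on $\cT_\ell$. It may be the pair of
discrete solutions or the result of any iterative method, provided that
\begin{equation}\label{eq:stop}
\gap(v_\ell,q_\ell)-\gap(u_{\cT_\ell},p_{\cT_\ell})\le\delta\,m_\ell t_\ell .
\end{equation}

\begin{theorem}[Optimality of the primal-dual gap estimator]\label{thm:main}
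Let $1<\s<\infty$ and $f\in L^{\s'}(\O)$, and let the dual functional be
integrated exactly or with mass lumping. There are $\theta_*>0$ and
$\delta>0$, depending only on $\s$, $d$ and $\cT_0$, such that the following
holds if \eqref{eq:stop} is satisfied in every step.

{\rm(i)} For each of the three marking rules and every $\theta\in(0,1]$, the
algorithm either stops with $\err(v_\ell,q_\ell)=0$ or satisfies
$\err(v_\ell,q_\ell)\to0$.

{\rm(ii)} In case of rule {\rm(D)} assume $\theta<\theta_*$. Let $\Lambda$ be
given by \eqref{eq:Lambda} with $\kappa=2\max\{2,\s'\}$. There is $C\ge1$,
depending only on $\s$, $d$, $\cT_0$ and $\theta$, such that
\[
\err(v_\ell,q_\ell)\approx\eta(v_\ell,q_\ell)\lesssim\cE(\cT')
\]
for all $\ell$ and all $\cT'\in\bT$ with
$C\,\Lambda(N(\cT'))\,N(\cT')\le N(\cT_\ell)$. In particular, the algorithm
with rule {\rm(B)} is instance optimal.
\end{theorem}

\begin{proof}
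We first verify Assumption~\ref{ass}. Let $\cU$ be as in (A1). For a simplex
$T'\in\cU$ contained in $T\in\cT$ we use $a_T$ as a competitor in the
definition of $\alpha(T')$. Lemma~\ref{lem:lift}\,(i) with $g=0$ and
\eqref{eq:chain} give $\alpha(\cU)\lesssim\alpha(\cT)\lesssim\eta(\cT)$.
Condition (A2) follows from Proposition~\ref{prop:loc} and shape regularity.
Condition (A3) with $\kappa=2\mu$ is Proposition~\ref{prop:count}.

Next we verify \eqref{eq:acc}. For $T\in\cT=\cT_\ell$ set
\[
d_\ell(T)=\int_T|V(\nabla v_\ell)-V(\nabla u_\cT)|^2
+Q_\cT|V^*(q_\ell)-V^*(p_\cT)|^2\dx .
\]
By \eqref{eq:equiv}, the triangle inequality and \eqref{eq:shift},
\[
x_\ell(T)\lesssim\eta(\cT,T)^2+d_\ell(T),\qquad
\eta(\cT,T)^2\lesssim x_\ell(T)+d_\ell(T).
\]
Lemma~\ref{lem:energy} with $\cT_*=\cT$ and $w=0$ shows that
$\sum_Td_\ell(T)$ is equivalent to the left-hand side of \eqref{eq:stop}. We
choose $C_0$ large enough for all the preceding estimates and set
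$e_\ell=C_0d_\ell$. Then \eqref{eq:acc} holds if $\delta$ is small enough. By
Proposition~\ref{prop:rel} and Step~1 in the proof of
Theorem~\ref{thm:abstract},
\[
\err(v_\ell,q_\ell)\approx\eta(v_\ell,q_\ell)\approx\eta(\cT_\ell).
\]
Since $\eta(\cT')\approx\cE(\cT')$ by Proposition~\ref{prop:loc}, assertion
(ii) follows from Theorem~\ref{thm:abstract}\,(ii).

For (i) it remains to see that $\alpha(\cT)\to0$ as
$h=\max_{T\in\cT}h_T\to0$. On each element we use the competitor $a$ for which
$V(a)$ is the mean of $V(\nabla u)$. These means converge to $V(\nabla u)$ in
$L^2$. For $h\le1$ we have $\psi_a(ht)\lesssim h(|V(a)|^2+t^{\s'})$, so that
the oscillation terms tend to zero as well.
\end{proof}

\begin{remarks}
1. Suppose that $\min\{\cE(\cT'):N(\cT')\le N\}\le M(N+1)^{-s}$ for some $s>0$
and all $N\ge0$. Let $N_\ell=N(\cT_\ell)\ge1$. Choosing
$N=\lfloor N_\ell/(C\Lambda(N_\ell))\rfloor$ in (ii) gives
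\[
\err(v_\ell,q_\ell)\lesssim M\,C^s\,\Lambda(N_\ell)^s\,N_\ell^{-s}.
\]
Thus rule (B) attains the rate $s$. Rule (D) with $\theta<\theta_*$ attains it
up to a factor of order $(\log\log N_\ell)^{\kappa s}$.

2. If $f$ is piecewise constant on $\cT_0$, the indicators are exactly those
of~\cite{BM}. In this case $Z_0=0$ in \eqref{eq:tele}, and one may take
$\kappa=2$.

3. The fields constructed in Lemma~\ref{lem:lift}\,(iii) and
Proposition~\ref{prop:apriori} are lowest order Raviart-Thomas fields. All
results therefore remain valid if $Y(\cT)$ is replaced by its Raviart-Thomas
subspace.
\end{remarks}

\section{Conclusion}

For the lowest order discretization of the nonlinear Laplace problem with
homogeneous boundary conditions, the primal-dual gap with a global dual
solution and the data oscillation suffice to construct instance optimal
meshes. No residual estimator has to be evaluated, each marked element needs
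only one bisection, and the balanced marking rule involves no smallness
condition. For D\"orfler marking our optimality result requires a small bulk
parameter and loses a power of $\log\log N$. We do not know whether either
restriction is necessary. The estimates concern the number of elements and not
the computational cost, and their constants depend on $\s$. In particular,
they do not cover the limit $\s=1$ and the Rudin-Osher-Fatemi problem treated
in~\cite{BM}.

\end{document}
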